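# FAILURE OF TALAGRAND'S INEQUALITY FOR EMPIRICAL PROCESSES UNDER BOUNDED COUPLING MATRICES

Claude

*Autonomous unpublished manuscript*

Samson extended Talagrand's inequality for suprema of empirical processes to dependent samples, at the price of moving the supremum inside the sum in the variance term. He asked whether this can be avoided. His proof requires only a matrix of coupling coefficients with bounded norm, and we show that under this hypothesis the answer is negative. We construct nonstationary samples of size $n$, over large finite alphabets, for which Talagrand's inequality predicts fluctuations of order at most $n^{1/4}$ while the true order is $n^{1/2}$. The ratio $n^{1/4}$ is the largest possible. A polynomial gap also occurs for 2-dependent fields on boxes of $\mathbb Z^3$ with bounded coupling matrices. We do not decide the question for the particular total variation matrices with which Samson states his theorems.

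## 1. Introduction

Let $X=(X_1,\dots,X_n)$ be a sample with values in a set $S$, and let $\mathscr F$ be a class of functions on $S$ with $|g|\le C$. Set

$$Z=\sup_{g\in\mathscr F}\Big|\sum_{i=1}^n g(X_i)\Big|,\qquad \Sigma^2=\sup_{g\in\mathscr F}\sum_{i=1}^n g(X_i)^2,\qquad V^2=\sum_{i=1}^n\sup_{g\in\mathscr F}g(X_i)^2 .$$

For independent variables, Talagrand [15] proved that, with a numerical constant $K$,

$$\mathbb P(|Z-\mathbb EZ|\ge t)\le K\exp\Big(-\frac1K\min\Big(\frac tC,\frac{t^2}{\mathbb E\Sigma^2}\Big)\Big).\tag{1.1}$$

For centered classes, $\mathbb E\Sigma^2$ may be replaced by $\sigma^2+C\,\mathbb EZ$, where $\sigma^2=\sup_g\sum_i\mathbb Eg(X_i)^2$. The entropy method of Ledoux [7] led to the explicit constants of Massart [11], Bousquet [3] and Klein and Rio [6].

Dependent samples have been approached in two ways. For Markov chains, regeneration gives bounds on deviations above a multiple of $\mathbb EZ$; see Adamczak [1] and Adamczak and Bednorz [2]. The other approach is the coupling method of Marton [9]. With it, Samson [13] obtained information inequalities, convex concentration and the bound

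$$\mathbb P(|Z-\mathbb EZ|\ge t)\le 2\exp\Big(-\frac1{8\|\Gamma\|^2}\min\Big(\frac tC,\frac{t^2}{4\,\mathbb EV^2}\Big)\Big),\tag{1.2}$$

where $\|\Gamma\|$ is the operator norm of a matrix of dependence coefficients. For rich classes, $V^2$ is of order $nC^2$ however small $\Sigma^2$ is. After Theorem 3 of [13], Samson asks whether $\Sigma^2$ can take its place.

The proof of (1.2) uses a single property of $\Gamma=(\gamma_{ij})$. After a change in $X_i$, the two futures can be coupled so that they differ at $j$ with probability at most $\gamma_{ij}^2$. We call any matrix with this property a *coupling matrix*. Hypotheses of this kind have since become a standard form of the method, covering random fields as well as sequences; see Marton [10], Chazottes, Collet, Külske and Redig [4] and Paulin [12].

Our purpose is to show that, under this hypothesis, the variance term in (1.2) cannot be improved in the way proposed. Theorem 1 gives samples with $\|\Gamma\|\le K$, and centered classes with $C=1$, such that

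$$\mathbb E\Sigma^2\le K\sqrt n,\qquad \mathbb EZ\le K\sqrt n\log^2n .$$

Yet $Z$ deviates from its mean by order $\sqrt n$, on either side, with probability bounded below. Thus both forms of Talagrand's inequality fail, and (1.2) has the correct order. These samples also have a dependency graph of bounded degree. Proposition 2 shows that the gap is maximal, and Theorem 2 gives a polynomial gap on the three-dimensional lattice. We know of no earlier example in which a bounded coupling matrix is shown to be insufficient for (1.1).

Samson states his results for two particular matrices, defined through total variation distances between laws of the entire tail $(X_j,\dots,X_n)$. In our examples, a change at $i$ is repaired at boundedly many positions, but these are far from $i$ in the linear order. We therefore make no claim about those two matrices, nor about $\Phi$-mixing sequences. For them, our results show that any proof of (1.1) must use more than the coupling property on which [13] rests.

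The mechanism is the following. The entropy proof of (1.1) replaces one variable at a time by a fresh copy $X_i'$. It can control $\sum_i g(X_i')^2$ because the replacements together form a new sample. In our examples each variable can still be replaced at bounded cost, but the replacements exclude one another, so a typical sample contains few of them. A function $g$ may then be large on all of them while $\Sigma^2$ stays small.

Section 2 recalls the information inequalities and constructs the samples. Section 3 states and proves the results on empirical processes.

## 2. Information inequalities and a family of dependent samples

All state spaces and classes are finite. Values of the $X_i$ are called letters, and $K$ denotes a numerical constant that may change from line to line.

Let $\Gamma$ be upper triangular, with nonnegative entries and unit diagonal. It is a *coupling matrix* of $X$ if the following holds for every $i$. Take two strings of length $i$, of positive probability, that differ only in their last letter. Then the conditional laws of $X$ given these initial strings have a coupling $(X',X'')$ with

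$$\mathbb P(X_j'\ne X_j'')\le\gamma_{ij}^2,\qquad j>i.\tag{2.1}$$

This is the property supplied by (2.36) and (2.40) of [13]. Our examples have entries $0$ and $1$, so the square in (2.1) is immaterial for them.

We include the short proof of Samson's information inequalities in this form. Let $P$ be the law of $X$, and let $H(Q|P)$ denote relative entropy.

**PROPOSITION 1** (Samson). *Let $\Gamma$ be a coupling matrix of $X$. For every $Q\ll P$, there is a coupling of $X\sim P$ and $Y\sim Q$ such that both*

$$\sum_j\mathbb E\,\mathbb P(X_j\ne Y_j|Y)^2\quad\text{and}\quad\sum_j\mathbb E\,\mathbb P(X_j\ne Y_j|X)^2$$

*are at most $2\|\Gamma\|^2H(Q|P)$.*

PROOF. Let $U^i$ have its first $i$ letters drawn from $Q$, and the others from the conditional law under $P$. Couple $U^{i-1}$ and $U^i$ as follows. The first $i-1$ letters agree, and the $i$th letters are maximally coupled. The remaining letters agree if the $i$th letters do, and are otherwise coupled by (2.1). Glue these couplings into a Markov chain from $X=U^0$ to $Y=U^n$.

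Put $p_{ij}=\mathbb P(U_j^{i-1}\ne U_j^i|U^i)$. Then $p_{ii}$ depends only on the first $i$ letters of $U^i$. Lemma 2 of [13] gives $\mathbb Ep_{ii}^2\le2H_i$, where $H_i$ is the $i$th term in the chain rule for $H(Q|P)$. For $j\ge i$ we have $p_{ij}\le p_{ii}$, so that

$$\mathbb Ep_{ij}^2\le\mathbb E(p_{ii}p_{ij})\le\gamma_{ij}^2\,\mathbb Ep_{ii}^2 .$$

The Markov property and Jensen's inequality give

$$\|\mathbb P(X_j\ne Y_j|Y)\|_2\le\sum_{i\le j}\gamma_{ij}\sqrt{2H_i}.$$

Squaring and summing yields the first bound. Conditioning on $U^{i-1}$ instead of $U^i$ yields the second. □

The proof of (1.2) in [13] uses nothing else about the sample.

We now construct our samples. Let $\Lambda=\Lambda_0\cup\dots\cup\Lambda_T$ be the vertex set of a directed graph whose edges all go from one layer to the next. Number the vertices $1,\dots,n$, layer after layer, and write $N(i)$ for the set of out-neighbors of $i$.

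A *fork* $w$ is an unordered pair of directed paths that start at two distinct vertices of one layer and end at a common vertex. The starting vertices are its *feet*, and the final vertex is its *tip*. Its *interior* $I(w)$ consists of all its vertices other than the feet.

Fix an integer $J\ge1$. To each fork $w$ and each *level* $0\le j<J$ we attach a finite abelian group $G_{w,j}$, specified below. A letter $z$ at the vertex $k$ has the following coordinates:

- a *label* in $\{-1,1\}^2$, whose first component is denoted $\varepsilon(z)$;
- a *share* $\rho_{w,j}(z)\in G_{w,j}$ for each $(w,j)$ with $k\in I(w)$;
- a *tag* $\tau_{w,j}(z)\in G_{w,j}$ for each $(w,j)$ such that $k$ is a foot of $w$.

For $0\le j\le J$, let $z^j$ be $z$ with its tags of levels $\ge j$ erased, and let $A_k^j$ be the set of possible values of $z^j$. Write $A_k=A_k^J$, and let $S$ be the disjoint union of the $A_k$.

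Order the pairs $(w,j)$ first by the layer of the feet and then by level. If $w$ has feet $k<l$, the sets $A_k^j$ and $A_l^j$ involve only the groups of earlier pairs. We may therefore define recursively

$$G_{w,j}=(\mathbb Z/q_{w,j}\mathbb Z)^{A_k^j\times A_l^j},$$

with odd integers $q_{w,j}$ so large that

$$\sum_{w,j}|A_k^j|\,|A_l^j|/q_{w,j}\le n^{-2}.\tag{2.2}$$

For $a\in A_k$ and $b\in A_l$, let $\phi_{w,j}(a,b)$ be the vector $\tau_{w,j}(a)+\tau_{w,j}(b)$ with its single entry of index $(a^j,b^j)$ divided by $2$. It depends only on $a^{j+1}$ and $b^{j+1}$. Let $\Omega\subset\prod_kA_k$ be the set of solutions of all the equations

$$\sum_{i\in I(w)}\rho_{w,j}(x_i)=\phi_{w,j}(x_k,x_l).\tag{2.3}$$

The sample $X$ is uniformly distributed on $\Omega$. Thus the value of $\phi_{w,j}$ is spread over the interior of $w$ by classical additive secret sharing.

Recall that a graph is a *dependency graph* of $X$ if any two disjoint vertex sets with no edge between them index independent subfamilies.

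**LEMMA 1.** (i) *The labels and tags of $X$ are independent and uniform.*

(ii) *The underlying undirected graph is a dependency graph of $X$.*

(iii) *The matrix with entries $\gamma_{ij}=\mathbf 1_{j\in\{i\}\cup N(i)}$ is a coupling matrix of $X$.*

PROOF. Call the shares and the two tags indexed by $(w,j)$ the *own coordinates* of equation $(w,j)$. Apart from these, the equation involves only labels and own coordinates of earlier equations. It determines any one of its own coordinates uniquely from all the other coordinates.

Solving in order gives the following principle. Take a set $\mathscr E$ of equations and select one own coordinate in each. Then, for any values of the unselected coordinates, exactly one choice of the selected ones satisfies $\mathscr E$.

For (i), take all the equations and select the shares at the tips.

For (ii), fix $W\subset\Lambda$. Let $\mathscr E$ consist of the equations whose fork is not contained in $W$, and select coordinates outside $W$. By the principle, all solutions of the equations inside $W$ have equally many extensions to $\Omega$. Hence $(X_i)_{i\in W}$ is uniform on these solutions. If $W$ is the union of two disjoint nonadjacent sets, each fork in $W$ lies in one of them, because forks are connected. The solution set is then a product.

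For (iii), take two strings as in (2.1), ending with $u$ and $u'$. Let $\mathscr E$ consist of the equations whose fork contains $i$ other than as its tip, or has a foot in $N(i)$. Each such fork meets $N(i)$, so we may select coordinates at vertices of $N(i)$.

Given $x\in\Omega$ extending the first string, replace $u$ by $u'$ and solve $\mathscr E$ again. Equations with tip $i$ hold because the second string has positive probability. The other equations outside $\mathscr E$ involve no altered coordinate. The same procedure, from $u'$ to $u$, inverts this map. We have obtained a bijection between the extensions of the two strings that alters letters only in $\{i\}\cup N(i)$. □

Call $x\in\Omega$ *generic* if, for every $(w,j)$ with feet $k,l$, no entry of $\tau_{w,j}(x_k)+\tau_{w,j}(x_l)$ vanishes. By Lemma 1 and (2.2),

$$\mathbb P(X\text{ is not generic})\le n^{-2}.\tag{2.4}$$

Fix a reference point $y\in\Omega$, and let $k$ be a foot of $w$. A letter $z\in A_k$ *passes* $(w,j)$ if the value of $\phi_{w,j}$ at $y$ is unchanged when $y_k$ is replaced by $z$. The next lemma contains everything we need about the algebra.

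**LEMMA 2.** *Let $x,y\in\Omega$, and let $w$ have feet $k$ and $l$.*

(i) *If $x_i^0=y_i^0$ for all $i\in I(w)$ and $x_l^{j+1}=y_l^{j+1}$, then $x_k$ passes $(w,j)$.*

(ii) *If $x$ is generic, $x_k^j\ne y_k^j$ and $x_l^j\ne y_l^j$, then $x_k$ and $x_l$ do not both pass $(w,j)$.*

PROOF. By symmetry, assume $k<l$. In (i), $x$ and $y$ have the same shares on $I(w)$. So (2.3) gives $\phi_{w,j}(y_k,y_l)=\phi_{w,j}(x_k,x_l)=\phi_{w,j}(x_k,y_l)$.

For (ii), suppose both letters pass. Let $\tau$ and $r$ denote the entries of index $(y_k^j,y_l^j)$ of $\tau_{w,j}$ and of $\phi_{w,j}(y_k,y_l)$. This entry is halved for the pair $(y_k,y_l)$, but not for $(x_k,y_l)$ or $(y_k,x_l)$. Therefore

$$\tau(x_k)+\tau(y_l)=r,\qquad\tau(y_k)+\tau(x_l)=r,\qquad\tau(y_k)+\tau(y_l)=2r .$$

It follows that $\tau(x_k)+\tau(x_l)=0$, so $x$ is not generic. □

## 3. Lower bounds on deviations of empirical processes

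Call a class *normalized* if $|g|\le1$ and $\mathbb Eg(X_i)=0$ for all $g\in\mathscr F$ and all $i$.

**THEOREM 1.** *There is a numerical constant $K$ such that, for every $n\ge K$, there exist a sample of size $n$ in a finite set and a finite normalized class with the following properties.*

(i) *The sample has a coupling matrix with $\|\Gamma\|\le K$ and a dependency graph of degree at most $K$.*

(ii) *$\mathbb E\Sigma^2\le K\sqrt n$ and $\mathbb E\sup_{g}\sum_i|g(X_i)|\le K\sqrt n\log^2n$.*

(iii) *Each of the events $\{Z\ge\mathbb EZ+\sqrt n/K\}$ and $\{Z\le\mathbb EZ-\sqrt n/K\}$ has probability at least $1/K$.*

Since $V^2\le n$ and $\sigma^2\le\mathbb E\Sigma^2$, each variance term in the following consequence is $o(n)$ for these samples.

**COROLLARY 1.** *Let $v$ be any of*

$$\mathbb E\Sigma^2,\qquad\sigma^2+C\,\mathbb EZ,\qquad C\,\mathbb E\sup_g\sum_i|g(X_i)|,\qquad(\mathbb E\Sigma^2)^\theta(\mathbb EV^2)^{1-\theta},$$

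*with $0<\theta<1$ fixed. Neither tail of $Z-\mathbb EZ$ admits a general bound $K'\exp(-\min(t/C,t^2/v)/K')$ with $K'$ depending only on a bound for the norm of a coupling matrix.*

For nonnegative classes, the third choice is valid by Theorem 2 of [13]. So the sign restriction in that theorem is also necessary for coupling matrices.

The next statement shows that the gap in Theorem 1 is maximal.

**PROPOSITION 2.** *For every finite-valued sample with coupling matrix $\Gamma$ and every finite class,*

$$\mathbb E|Z-\mathbb EZ|\le16\,\|\Gamma\|^{1/2}\,n^{1/4}\,(\mathbb E\Sigma^2)^{1/2}.$$

PROOF. Let $d$ be the Hamming distance. By the Cauchy–Schwarz inequality,

$$|Z(x)-Z(y)|\le(\Sigma(x)+\Sigma(y))\sqrt{d(x,y)}.$$

Let $M$ be a median of $Z$ and $v=\mathbb E\Sigma^2$. The set $A=\{Z\le M,\ \Sigma^2\le4v\}$ has probability at least $1/4$. Proposition 1 with $Q=P(\cdot|A)$ gives $\mathbb Ed(X,A)\le\|\Gamma\|\sqrt{2n\log4}$. Hence

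$$\mathbb E(Z-M)_+\le\mathbb E\big[(\Sigma+2\sqrt v)\sqrt{d(X,A)}\big]\le3\sqrt v\,\|\Gamma\|^{1/2}(2n\log4)^{1/4}.$$

The same bound holds for $\mathbb E(M-Z)_+$. Conclude with $\mathbb E|Z-\mathbb EZ|\le2\,\mathbb E|Z-M|$. □

The graph behind Theorem 1 is built from expanders, but a polynomial gap does not require them. A field on a subset of $\mathbb Z^3$ is *2-dependent* if sets at $\ell^\infty$-distance greater than $2$ index independent subfamilies.

**THEOREM 2.** *For every sufficiently large fifth power $L$, there exist $T\le KL\log L$, a finite-valued 2-dependent field on $\{0,\dots,T\}\times\{1,\dots,L\}^2$ and a finite normalized class with the following properties. In lexicographic order, the field has a coupling matrix with $\|\Gamma\|\le5$. Moreover,*

$$\mathbb E\Sigma^2\le KL^{9/5},\qquad\mathbb P(Z\ge\mathbb EZ+L/K)\ge1/8 .$$

We do not claim that the exponent $9/5$ is optimal.

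Both proofs follow the same scheme. We take two sets of probability bounded below, and attach to each point $y$ of the first a penalty on letters other than those of $y$. Lemma 2(i) will show that points of the second set pay a large total penalty. Lemma 2(ii) will bound the sum of squared penalties at every generic point. We first check that this suffices.

For a sample as in Section 2, let $m=|\Lambda_0|^{1/2}$ and

$$\Omega_\pm=\Big\{x\in\Omega:\ \pm\sum_{k\in\Lambda_0}\varepsilon(x_k)\ge m\Big\}.$$

For large $m$, the generic points of each of these sets have probability at least $1/8$, by the central limit theorem and (2.4). Furthermore,

$$|\{k\in\Lambda_0:x_k^0\ne y_k^0\}|\ge m,\qquad x\in\Omega_+,\ y\in\Omega_- .\tag{3.1}$$

**LEMMA 3.** *Let $m$ be large enough. For each $y\in\Omega_-$, let $h_y:S\to[0,1]$ vanish at $y_1,\dots,y_n$ and satisfy*

$$\sum_kh_y(x_k)\ge m/32,\qquad x\in\Omega_+ .\tag{3.2}$$

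*For $p=1,2$, let $a_p$ be the maximum of $\sum_kh_y(x_k)^p$ over $y\in\Omega_-$ and generic $x$. Then there is a finite normalized class with*

$$\mathbb E\Sigma^2\le Ka_2,\qquad\mathbb E\sup_g\sum_k|g(X_k)|\le Ka_1,\qquad\mathbb P(Z\ge\mathbb EZ+m/K)\ge1/8 .$$

PROOF. Note that $1\le m/32\le a_1\le n$ and $a_1^2\le na_2$. By (2.4), $\sum_k\mathbb Eh_y(X_k)\le2a_1$. Choose $c_y\ge0$ so that the function

$$f_y(z)=h_y(z)+c_y\mathbf 1_{z\ne y_k},\qquad z\in A_k,$$

satisfies $\sum_k\mathbb Ef_y(X_k)=3a_1$. The labels ensure that $\mathbb P(X_k\ne y_k)\ge3/4$. Hence $nc_y\le4a_1$ and $0\le f_y\le5$. The functions

$$g_y(z)=\tfrac15\big(\mathbb Ef_y(X_k)-f_y(z)\big),\qquad z\in A_k,\ y\in\Omega_-,$$

thus form a normalized class.

For generic $x$,

$$\sum_kf_y(x_k)\le5a_1,\qquad\sum_kf_y(x_k)^2\le2a_2+2nc_y^2\le34a_2 .$$

With (2.4) and Jensen's inequality, these bounds give the first two assertions.

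They also show that $-2a_1\le5\sum_kg_y(x_k)\le3a_1$ at generic points, so $5Z\le3a_1$ there. Equality holds at the generic points of $\Omega_-$, as one sees by taking $y=x$. At the generic points of $\Omega_+$, (3.2) gives $5Z\le3a_1-m/32$. Since $Z\le n$ everywhere,

$$5\,\mathbb EZ\le3a_1-m/256+5/n .$$

The last assertion follows. □

PROOF OF THEOREM 1. We use a cascade of expanders of decreasing sizes, as in Spielman's codes [14]. The backward propagation of bad vertices below is borrowed from fault-tolerant routing; see Leighton and Maggs [8].

*The graph.* Let $T$ be large, $m=4^T$, $|\Lambda_t|=4^{2T-t}$ and $J=2T$. Then $m^2\le n\le\frac43m^2$. Other sample sizes are reached by appending constant letters on which the class vanishes.

The Margulis–Gabber–Galil graphs are 8-regular and exist on every square number of vertices. Their nontrivial eigenvalues are at most $5\sqrt2$ in absolute value ([5], Section 8). A fixed power of such a graph is a $\Delta$-regular multigraph on $\Lambda_{t+1}$ whose normalized nontrivial eigenvalues are at most $2^{-7}$ in absolute value.

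Fix a four-to-one map from $\Lambda_t$ to $\Lambda_{t+1}$, and join each vertex to the neighbors of its image. Out-degrees are at most $\Delta$ and in-degrees at most $4\Delta$. Lemma 1 gives (i), with $\|\Gamma\|\le1+2\Delta$.

For $v\in\Lambda_t$ and $U\subset\Lambda_{t+1}$, let $p(v,U)$ be the fraction of the edges out of $v$ that end in $U$. The eigenvalue bound gives

$$\sum_{v\in\Lambda_t}\big(p(v,U)-|U|/|\Lambda_{t+1}|\big)^2\le4\cdot2^{-14}|U|.$$

Therefore

$$\Big|\Big\{v\in\Lambda_t:\ p(v,U)\ge\frac{|U|}{|\Lambda_{t+1}|}+\frac1{16}\Big\}\Big|\le\frac{|U|}{16}.\tag{3.3}$$

*The penalties.* A *barrier from layer $t$* is a set $B=B_t\cup\dots\cup B_T$, with $B_u\subset\Lambda_u$, such that

$$p(v,B_{u+1})<1/8\qquad\text{for }t\le u<T,\ v\in\Lambda_u\setminus B_u .$$

Fix $y\in\Omega_-$. For $t\le T/2$ and $0\le j<J$, put $s_{t,j}=2^{j+1}8^tm$. For $k\in\Lambda_t$, call $z\in A_k$ *$j$-marked* if $z^j\ne y_k^j$ and there is a barrier $B$ from layer $t$ such that:

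- $|B_t|\le s_{t,j}$ and $p(k,B_{t+1})<1/8$;
- $z$ passes $(w,j)$ for every fork $w$ with foot $k$ whose other vertices lie outside $B$.

No letter is marked in the layers $t>T/2$. For $k\in\Lambda_t$ and $z\in A_k$, let $h_y(z)$ be the largest of the number $(m/|\Lambda_t|)\mathbf 1_{z\ne y_k}$ and the numbers $m/s_{t,j}$ for which $z$ is $j$-marked. Then $0\le h_y\le1$ and $h_y(y_k)=0$.

*Generic points have few marked letters.* Let $x$ be generic. Suppose that $x_k$ and $x_l$ are $j$-marked, with barriers $B$ and $B'$, where $k\ne l$ lie in $\Lambda_t$. We claim that

$$l\in B\quad\text{or}\quad k\in B'.\tag{3.4}$$

Suppose not. Let $R_u\subset\Lambda_u$ be the set of vertices reached from $k$ by paths that avoid $B\cup B'$ after their first vertex. For $t\le u<T$, every $v\in R_u$ satisfies $p(v,R_{u+1})>3/4$. For $v=k$, this uses $k\notin B'$.

If $|R_{u+1}|\le|\Lambda_{u+1}|/2$, then (3.3) gives $|R_u|\le|R_{u+1}|/16$, and in particular $|R_u|\le|\Lambda_u|/2$. Thus $|R_T|\le m/2$ would imply

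$$1=|R_t|\le16^{-T/2}\,m/2=1/2 .$$

So $k$ reaches more than half of $\Lambda_T$, and so does $l$. There is therefore a fork $w$ with feet $k,l$ whose interior avoids $B\cup B'$. Both $x_k$ and $x_l$ pass $(w,j)$, contradicting Lemma 2(ii). This proves (3.4).

If $x$ has $r$ letters in $\Lambda_t$ that are $j$-marked, (3.4) gives $\binom r2\le rs_{t,j}$. Hence $r\le3s_{t,j}$. In the notation of Lemma 3,

$$a_2\le\sum_t\frac{m^2}{|\Lambda_t|}+\sum_{t,j}\frac{3m^2}{s_{t,j}}\le5m,\qquad a_1\le(T+1)(1+3J)m\le Km\log^2m .\tag{3.5}$$

*Points of $\Omega_+$ pay a large penalty.* Let $x\in\Omega_+$ and $D_t^j=\{k\in\Lambda_t:x_k^j\ne y_k^j\}$. If $|D_t^J|\ge|\Lambda_t|/32$ for some $t$, then (3.2) holds. Assume the contrary. Set $B_T=D_T^0$ and, going backward,

$$F_u=\{v\in\Lambda_u:p(v,B_{u+1})\ge1/8\},\qquad B_u=D_u^0\cup F_u .$$

Backward induction with (3.3) shows that $|B_u|\le|\Lambda_u|/16$ and $|F_u|\le|B_{u+1}|/16$.

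By (3.1), $|B_0|\ge m$. Let $t$ be the largest index with $|B_t|\ge8^tm$. Since $8^tm\le|\Lambda_t|=4^{T-t}m$, we have $t\le2T/5$. Maximality gives $|B_{t+1}|<8^{t+1}m$, so $|F_t|<8^tm/2$.

Next put $U^j=F_t\cup D_t^j$, so that $U^0=B_t$. Let $j$ be the largest index with $|U^j|\ge2^j8^tm$. We have $j<J$, because $|U^J|<|\Lambda_t|\le2^Jm$. Consequently

$$|U^{j+1}|<s_{t,j},\qquad|U^j\setminus F_t|\ge s_{t,j}/4 .$$

The set $U^{j+1}\cup B_{t+1}\cup\dots\cup B_T$ is a barrier from layer $t$. It contains $D_t^{j+1}$ and all the $D_u^0$ with $u>t$. By Lemma 2(i), it shows that $x_k$ is $j$-marked for every $k\in U^j\setminus F_t$. These letters pay at least $m/4$ in total, which proves (3.2).

*Conclusion.* Lemma 3 and (3.5) give (ii) and the upper tail in (iii). It follows that

$$\mathbb E(\mathbb EZ-Z)_+=\mathbb E(Z-\mathbb EZ)_+\ge\sqrt n/K .$$

Changing one letter changes $Z$ by at most $2$. By Lemma 1(iii), the increments of the Doob martingale of $Z$ are then at most $2(\Delta+1)$ in absolute value, so $\operatorname{Var}Z\le Kn$. The Paley–Zygmund inequality, applied to $(\mathbb EZ-Z)_+$, gives the lower tail. □

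PROOF OF THEOREM 2. Expansion is replaced by routing through random intermediate points, in the manner of Valiant and Brebner [16].

*The graph.* Let $L=b^5$ with $b$ large, and put $\ell=b^3$ and $s_r=2^r\ell^2/4$. Let $J$ be the largest integer with $s_{J-1}\le L^2/4$, so that $s_{J-1}>L^2/8$. Set

$$\theta_0=0,\qquad\theta_i=\ell+(i-1)L\quad(i\ge1),\qquad T=\theta_{2J}\le KL\log L .$$

Take $\Lambda_t=\{t\}\times(\mathbb Z/L\mathbb Z)^2$, with edges from $(t,u)$ to $(t+1,u+e)$ for $e\in\{0,1\}^2$. Here $m=L$. When the cycle is listed as $0,1,-1,2,-2,\dots$, neighbors lie within distance $2$. Lemma 1 therefore gives a 2-dependent field on the box, with $\|\Gamma\|\le5$.

A *route* $\pi=(\pi_t)_{t\le T}$ is the following random directed path. It starts at a uniform point of $\Lambda_0$. Between times $\theta_i$ and $\theta_{i+1}$, it makes an independent displacement, uniform on $\{0,\dots,\theta_{i+1}-\theta_i-1\}^2$. Each coordinate moves at unit speed until its displacement is complete. Routes have three immediate properties.

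(a) Each $\pi_t$ is uniform on $\Lambda_t$.

(b) For $i\ge1$, the route from time $\theta_{i+1}$ on is independent of the route up to time $\theta_i$.

(c) Given $\pi_0$, the law of the route from time $\theta_1$ on is at most $L^2/\ell^2$ times its unconditional law.

*The penalties.* Fix $y\in\Omega_-$. Let $0\le r<J$ and $t\le\theta_{2r+1}$, and call $\pi_{\theta_{2r+2}}$ the *$r$-hub* of $\pi$. For $z\in A_{\pi_t}$, a second route $\pi'$ with the same $r$-hub is *accepted* if $\pi'_t\ne\pi_t$ and $z$ passes $(w,r)$. Here $w$ is the fork traced by the two routes from time $t$ to the hub.

Say that $\pi$ is *$r$-open for $z$* if $z^r\ne y_{\pi_t}^r$ and a fresh route, conditioned to have the same $r$-hub, is accepted with probability at least $1-4s_r/L^2$. For $k\in\Lambda_t$ and $z\in A_k$, put

$$e_r(z)=\mathbb P(\pi\text{ is }r\text{-open for }z\mid\pi_t=k),$$

and put $e_r=0$ in the layers $t>\theta_{2r+1}$. With $\beta_0=1$ and $\beta_r=L/s_{r-1}\le1$ for $r\ge1$, define

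$$h_y(z)=\max\Big(L^{-1}\mathbf 1_{z\ne y_k},\ \max_{r<J}\beta_re_r(z)\Big).$$

*Generic points.* Let $x$ be generic, and fix $r$, $t$ and an $r$-hub. Take two independent routes conditioned on this hub. Let $\alpha$ be the probability that such a route $\pi$ is $r$-open for $x_{\pi_t}$. If both routes are open, Lemma 2(ii) shows that one of them does not accept the other. Thus $\alpha^2\le2\alpha\cdot4s_r/L^2$. Averaging over hubs and using (a), we get

$$\sum_{k\in\Lambda_t}e_r(x_k)\le8s_r .$$

It follows that

$$a_2\le T+1+8\sum_{r<J}\beta_r^2s_r(\theta_{2r+1}+1)\le K\big(L\log L+\ell^3+L^3/\ell^2\big)\le KL^{9/5}.\tag{3.6}$$

*Points of $\Omega_+$.* Let $x\in\Omega_+$ and $D^r=\{k\in\Lambda:x_k^r\ne y_k^r\}$. Let $E_r$ be the event that the route meets $D^r$ by time $\theta_{2r}$, and put $\kappa_r=L^2\,\mathbb P(E_r)$. Then $\kappa_r\le|D^r|$ by (a), and $\kappa_0\ge L$ by (3.1).

If $\kappa_J\ge s_{J-1}$, more than $L^2/8$ letters differ and (3.2) holds. Otherwise, let $r<J$ be the first index with $\kappa_{r+1}<s_r$. Then $\beta_r\kappa_r\ge L$.

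Call an $r$-hub *bad* if the conditional probability of $E_{r+1}$, given that hub, exceeds $4s_r/L^2$. By Markov's inequality, at most a quarter of the hubs are bad. By (b), the hub is independent of $E_r$.

Given $E_r$, the route meets $D^r$ during $[\theta_{2r+1},\theta_{2r+2}]$ with probability at most $1/4$. Indeed, for $r\ge1$, (b) bounds this probability by $\kappa_{r+1}/L^2$. For $r=0$, (c) bounds it by $\kappa_1/\ell^2$.

Hence, with probability at least $\mathbb P(E_r)/2$, the hub is not bad and the last visit to $D^r$ up to the hub occurs at a time $t<\theta_{2r+1}$. On this event, Lemma 2(i) shows that every route with the same hub, and avoiding $D^{r+1}$ up to that hub, is accepted. So $\pi$ is $r$-open for $x_{\pi_t}$. Summing over $t$ and using (a), we obtain $\sum_ke_r(x_k)\ge\kappa_r/2$. Therefore

$$\sum_kh_y(x_k)\ge\beta_r\kappa_r/2\ge L/2 .$$

This proves (3.2). Lemma 3 and (3.6) complete the proof. □
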